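\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\MMS}{\mathsf{MMS}}

\begin{document}
\title{Nearly Tight Maximin Share Bounds under Cost Utilities with Few Approval Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nearly Tight Maximin Share Bounds under Cost Utilities}
\institute{}
\maketitle

\begin{abstract}
We ask what fraction of the maximin share (MMS) can be guaranteed to $n$ agents with \emph{cost utilities}, where an agent values a good at its cost if she approves it and at zero if she does not. Botan, Ritossa, Suzuki and Walsh proved that the whole share can be guaranteed for three agents, and for laminar approval sets.

For every sufficiently large $n$, we construct an instance with three distinct approval sets in which every allocation leaves some agent with at most a $1-\Omega(1/(\sqrt n\log n))$ fraction of her share. We also prove that every instance with $t$ distinct approval sets has an allocation giving all agents a $1-O(t\log^2 n/\sqrt n)$ fraction. For each fixed $t\ge3$ the worst-case loss is therefore $n^{-1/2}$ up to logarithmic factors, while for $t\le2$ it is zero. This rate depends on the costs being common: two unrestricted additive valuations can already force a loss of $\Omega(1/\log n)$.
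\end{abstract}

\section{Introduction}

When indivisible goods are divided among $n$ agents, it may be impossible to give everyone a $1/n$ fraction of her total value. The \emph{maximin share} of Budish~\cite{B11} is a more modest benchmark. It is the largest value $\mu$ such that the agent can form $n$ disjoint bundles, each worth at least $\mu$ to her. An \emph{MMS allocation} meets this benchmark for all agents at once. Even under additive valuations, there may be no such allocation~\cite{KPW18}.

The standard counterexamples rely on agents who disagree slightly about what a good is worth. \emph{Cost utilities} exclude this. Each good has a single cost, and agents differ only in which goods they approve. Botan, Ritossa, Suzuki and Walsh~\cite{BRSW24} showed that under this restriction MMS allocations exist for three agents, and for any number of agents whose approval sets are laminar. We study how far such guarantees extend when there are many agents and their approval sets may overlap.

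\paragraph{Related Work.}
Call $\delta$ the \emph{loss} of an instance if $1-\delta$ is the largest fraction, up to one, of their shares that all agents can receive together. For additive valuations, Feige, Sapir and Tauber~\cite{FST21} constructed $n$-agent instances with loss at least $1/n^4$. Ezra and Garbuz~\cite{EG26} raised this to $\Omega(1/\log^2 n)$, using a different valuation for each agent. The strongest asymptotic bound we know of is $\Omega(1/\log n)$, due to Feige and Grinberg~\cite{FG26}. In the other direction, Feige and Grinberg, and independently Lin et al., showed that the worst-case loss tends to zero as $n$ grows. Feige and Grinberg also showed that shares computed with $n+O(\log^2 n)$ bundles can be met exactly. Farhat~\cite[Sections~2.1 and~2.3]{F26} surveys these results.

Exact MMS allocations exist in several other domains. These include weakly lexicographic valuations and some of their extensions~\cite{EPS22,T26}, and additive valuations on multigraphs~\cite{CM25}. Cost utilities also appear as restricted assignment~\cite{BS06} or restricted additive~\cite{ARS22} valuations. The work closest to ours is~\cite{BRSW24}. Its impossibility result concerns strategyproof mechanisms, whereas ours applies to all allocations.

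\paragraph{Our Contribution.}
Our main result (Theorem~\ref{thm:lower}) is that, for all large $n$, cost utilities can force a loss of $\Omega(1/(\sqrt n\log n))$. The instances have $O(n)$ goods and just three approval sets, of the form $U\cup X$, $U\cup Y$ and $U\cup X\cup Y$. Deleting either of the first two leaves a laminar family. So the laminar theorem of~\cite{BRSW24} can fail as soon as one pair of approval sets overlaps without being nested.

The construction is close to optimal in two respects. With two approval sets an MMS allocation always exists (Proposition~\ref{prop:two}). With $t$ approval sets the loss is always $O(t\log^2n/\sqrt n)$ (Theorem~\ref{thm:upper}). Thus $1/2$ is the correct exponent whenever $3\le t\le n^{o(1)}$. We do not determine the exponent when $t$ is unrestricted.

Having few distinct valuations does not by itself explain the upper bound. Our construction also yields additive instances with only two valuations and loss $\Omega(1/\log n)$ (Proposition~\ref{prop:additive}), the order obtained in~\cite{FG26}. With a fixed number $t\ge3$ of valuations, the number of agents needed to ensure a loss below $\delta$ is therefore about $\delta^{-2}$ under cost utilities, and at least exponential in $1/\delta$ under additive valuations.

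\paragraph{Paper Outline.}
Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:lower} contains the lower bounds on the loss, and Section~\ref{sec:upper} the upper bounds. Section~\ref{sec:concl} states what remains open.

\section{Preliminaries}\label{sec:prelims}

There is a set $N$ of $n\ge2$ agents and a finite set $M$ of goods. A function on goods is extended to sets of goods by summation. Logarithms are to base two, and all constants hidden by asymptotic notation are absolute.

\paragraph{Preferences.}
Agent $i$ has a nonnegative additive valuation $v_i$. Under \emph{cost utilities} there are a cost function $c:M\to\mathbb R_{\ge0}$ and \emph{approval sets} $A_i\subseteq M$ with $v_i(S)=c(S\cap A_i)$ for all $S\subseteq M$. Agents with the same approval set form a \emph{type}. The approval sets are \emph{laminar} if any two are nested or disjoint.

\paragraph{Allocations.}
An \emph{allocation} is a partition $(B_1,\dots,B_n)$ of $M$ into possibly empty bundles, where agent $i$ receives $B_i$. In existence proofs we only construct disjoint bundles, since leftover goods can be assigned arbitrarily.

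\paragraph{Fairness.}
The \emph{maximin share} of agent $i$ is
\[
\MMS_i=\max_{(P_1,\dots,P_n)}\ \min_{1\le k\le n}v_i(P_k),
\]
where the maximum is over partitions of $M$. An allocation is \emph{$\alpha$-MMS} if $v_i(B_i)\ge\alpha\,\MMS_i$ for all $i$. It is an \emph{MMS allocation} if this holds with $\alpha=1$.

\section{Limits on Maximin Share Guarantees}\label{sec:lower}

As in~\cite{KPW18,FST21,EG26}, we start from goods that have very few balanced partitions, and then perturb their values. Section~\ref{sec:rigid} builds such goods with only logarithmically large weights. Section~\ref{sec:three} adds small goods on which the agents disagree. Section~\ref{sec:additive} applies the same construction to additive valuations.

\subsection{Goods with Three Balanced Partitions}\label{sec:rigid}

The idea is to let one bundle choose among three colours, and to have this choice copied by groups of bundles of doubling size.

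Let $n\ge4$. Every positive integer can be written as $\sum_{j=0}^k d_j2^j$ with all $d_j\in\{1,2\}$: choose $d_0$ by parity, subtract it, halve, and repeat. Write $\lfloor n/2\rfloor$ in this way, and list the powers of two with their multiplicities as $1=q_0\le q_1\le\dots\le q_L$. Then $1\le L=O(\log n)$, and
\begin{equation}\label{eq:q}
\sum_{\ell=0}^Lq_\ell=\lfloor n/2\rfloor,\qquad
q_\ell/q_{\ell-1}\in\{1,2\},\qquad
\sum_{k<\ell}q_k\le3q_\ell .
\end{equation}
In particular, every power of two between $1$ and $\lfloor n/2\rfloor/4$ occurs in the list.

Consider a directed ladder with two vertices $(\ell,+)$ and $(\ell,-)$ at each \emph{level} $\ell=0,\dots,L$. The \emph{rung} of level $\ell$ is an arc from $(\ell,-)$ to $(\ell,+)$. For $\ell\ge1$, the \emph{positive rail} of level $\ell$ goes from $(\ell-1,+)$ to $(\ell,+)$, and the \emph{negative rail} goes from $(\ell-1,-)$ to $(\ell,-)$. Put $\rho(e)=q_\ell/q_{\ell-1}$ for a rail $e$ of level $\ell$, and $\rho(e)=1$ for a rung. The set $U$ consists of the following goods:
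\begin{itemize}
\item $q_\ell$ \emph{anchors} for each vertex of level $\ell$;
\item $q_\ell$ \emph{tokens} of each of the colours $1,2,3$ for each arc of level $\ell$;
\item one \emph{extra good}, if $n$ is odd.
\end{itemize}

A \emph{standard bundle} of colour $r$ at a vertex $v$ consists of one anchor of $v$, one token of colour $r$ from each arc entering $v$, and $\rho(e)$ tokens of each of the other two colours from each arc $e$ leaving $v$. It has at most seven tokens. For each $r$, we can partition $U$ into $n$ bundles by forming $q_\ell$ standard bundles of colour $r$ at every vertex of level $\ell$, and leaving the extra good on its own. We call this a \emph{partition of colour $r$}. It has $2q_\ell$ bundles at level $\ell$.

\begin{lemma}\label{lem:rigid}
There are a positive integer $W=O(\log n)$ and integer weights $w(g)\ge W/17$ for $g\in U$ with the following properties. Every standard bundle has weight $W$, as does the extra good. Every partition of $U$ into $n$ bundles of weight at least $W$ is a partition of colour $1$, $2$ or $3$.
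\end{lemma}

\begin{proof}
For $1\le\ell\le L$, let \emph{square $\ell$} consist of four arcs, with the following coefficients:
\begin{center}
\begin{tabular}{c|c|c|c}
\ positive rail of level $\ell$\ &\ negative rail of level $\ell$\ &\ rung of level $\ell$\ &\ rung of level $\ell-1$\ \\\hline
$1$&$-1$&$-1$&$q_\ell/q_{\ell-1}$
\end{tabular}
\end{center}
The \emph{class} of an arc records whether it is a rung, a positive rail or a negative rail, together with the parity of its level. Give each token $g$ a vector $\phi(g)\in\mathbb Z^{13}$.
\begin{itemize}
\item The first six coordinates are the indicator vector of the class of its arc.
\item The next six are indexed by a parity and a colour. If $g$ has colour $r$ and its arc lies in square $\ell$, then coordinate $(\ell\bmod2,r)$ is the coefficient of the arc in that square. The remaining coordinates in this group are zero.
\item The last coordinate is the level of its arc.
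\end{itemize}

Call a set of tokens \emph{well formed at $v$} if it consists of one token from each arc entering $v$ and $2\rho(e)$ tokens from each arc $e$ leaving $v$. For such a set, let $y_e\in\mathbb Z^3$ count its tokens from $e$ by colour. Put $x_e=y_e$ if $e$ enters $v$, and $x_e=\mathbf1-y_e/\rho(e)$ if $e$ leaves $v$, where $\mathbf 1=(1,1,1)$.

The arcs at $v$ lie in at most two squares, and two such squares have different parities. Let square $\ell$ contain $v$, let $e$ and $f$ be its rail and rung at $v$, and write $\rho=\rho(e)$. The three colour coordinates of parity $\ell\bmod 2$ sum over the set to
\begin{equation}\label{eq:corners}
\begin{array}{rl@{\qquad}rl}
x_e-x_f&\text{ if }v=(\ell,+),&\rho\mathbf1-\rho(x_e-x_f)&\text{ if }v=(\ell-1,+),\\[2pt]
-\mathbf1-(x_e-x_f)&\text{ if }v=(\ell,-),&\rho(x_e-x_f)&\text{ if }v=(\ell-1,-).
\end{array}
\end{equation}
In a standard bundle of colour $r$, every $x_e$ is the $r$-th unit vector. So the sum of $\phi$ over its tokens depends on $v$ but not on $r$. Give each anchor of $v$ the negative of this sum, and give the extra good the zero vector. For every good, the first twelve coordinates have absolute value at most $14$, and the last at most $7L$.

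Let $\psi(g)=\sum_{j=1}^{13}256^{j-1}\phi_j(g)$ and $\Psi=1+\max_g|\psi(g)|=O(\log n)$. Define the \emph{size} of a token to be $1$, that of the extra good to be $16$, and that of an anchor to be $16$ minus the number of tokens in a standard bundle at its vertex. Set
\[
w(g)=32\Psi\cdot\mathrm{size}(g)+\psi(g),\qquad W=512\Psi .
\]
Then $w(g)\ge31\Psi\ge W/17$. Standard bundles and the extra good have size $16$ and weight $W$, so $U$ has size $16n$ and weight $nW$.

Now take any partition of $U$ into $n$ bundles of weight at least $W$. Each bundle $S$ has weight exactly $W$. A set of size at most $15$ has weight at most $495\Psi$, so each $S$ also has size exactly $16$. Hence $\psi(S)=0$. The first twelve coordinates of $\phi(S)$ have absolute value at most $16\cdot14<256$, so reducing repeatedly modulo $256$ gives $\phi(S)=0$. The extra good is alone in its bundle. Anchors have size at least $9$, so no bundle has two of them, and by counting each remaining bundle has exactly one. We finish in three steps.

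\emph{The tokens come from the right arcs.} Let $S$ have an anchor of a vertex $v$ of level $\ell$. By the first six coordinates, we can pair the tokens of $S$ with tokens of the same class in a standard bundle at $v$. For a token $g\in S$, let $a_g\in\{\ell,\ell+1\}$ be the level of its partner, and let $a_g+d_g$ be its own level. Each $d_g$ is even, and the last coordinate gives $\sum_g d_g=0$. Summing over the tokens of $S$,
\begin{equation}\label{eq:convex}
\sum_g\big((a_g+d_g)^2-a_g^2\big)=\sum_g\big(d_g^2+(2a_g-2\ell-1)d_g\big).
\end{equation}
Each term on the right is $d_g^2\pm d_g$, which is positive unless $d_g=0$. Over all bundles, the numbers $a_g$ list the levels of the tokens in a partition of one colour, that is, the levels of all tokens in $U$. So do the numbers $a_g+d_g$. The left sides of~\eqref{eq:convex} therefore add up to zero, and every $d_g$ is zero. Class and level determine an arc, so the tokens of $S$ are well formed at $v$.

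\emph{Each anchored bundle is standard.} By~\eqref{eq:corners} and $\phi(S)=0$, we have $x_e=x_f$ for the rung $f$ and each rail $e$ at $v$. If some arc enters $v$, this common vector is a unit vector. Otherwise $v=(0,-)$. Its rung has just one token of each colour and $S$ holds two of them, so again $x_f$ is a unit vector. Thus $S$ is standard.

\emph{The colours agree.} Fix a colour $r$, and let $z_v$ be the fraction of bundles at $v$ that have colour $r$. Counting the tokens of colour $r$ on an arc of level $\ell$ from $u$ to $v$ gives $q_\ell z_v+q_\ell(1-z_u)=q_\ell$. So $z_u=z_v$, and $z$ is constant on the ladder. A vertex of level $0$ has a single bundle, so this constant is $0$ or $1$.\qed
\end{proof}

Our second lemma lets us prescribe the cost of a standard bundle for each level and colour, as long as the three totals agree.

\begin{lemma}\label{lem:costs}
Let $\beta,D\ge1$ and $T=(D+306\beta)W$. Let $b_*$ and $b^r_\ell$, for $0\le\ell\le L$ and $r\in\{1,2,3\}$, be numbers in $[-\beta,\beta]$ such that $\sum_\ell q_\ell b_\ell^r$ does not depend on $r$. Then there are positive costs $c$ on $U$ such that
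\begin{itemize}
\item[i)] a standard bundle of level $\ell$ and colour $r$ costs $T+b_\ell^r$, and the extra good costs $T+b_*$;
\item[ii)] every $S\subseteq U$ with $c(S)>T-D$ has $w(S)\ge W$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $f_\ell^r=-\frac1{q_\ell}\sum_{k<\ell}q_kb_k^r$. Then $f^r_0=0$, and $|f_\ell^r|\le3\beta$ by~\eqref{eq:q}. Define a perturbation $\eta$ on $U$. It is $f_\ell^r$ on rail tokens of level $\ell$ and colour $r$, zero on rung tokens, and $b_*$ on the extra good. On anchors of level $\ell$ it is
\[
-\frac{q_{\ell+1}}{q_\ell}\big(f^1_{\ell+1}+f^2_{\ell+1}+f^3_{\ell+1}\big)\quad\text{if }\ell<L,
\qquad
\frac1{q_L}\sum_{k=0}^Lq_kb_k^1\quad\text{if }\ell=L.
\]
Thus $|\eta(g)|\le18\beta$ for all $g$. A standard bundle of level $\ell<L$ and colour $r$ has perturbation $f_\ell^r-\frac{q_{\ell+1}}{q_\ell}f_{\ell+1}^r=b_\ell^r$. At level $L$ it has perturbation $b_L^r$, because the three totals agree.

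Let $c=(D+306\beta)w+\eta$. These costs are positive and satisfy \textit{i)}. A set $S$ with $w(S)\le W-1$ has at most $17$ goods, so $c(S)\le T-(D+306\beta)+17\cdot18\beta=T-D$. This proves \textit{ii)}.\qed
\end{proof}

\subsection{Cost Utilities with Three Approval Sets}\label{sec:three}

We now use one colour to certify the share of each of three types. Two types are minorities of order $s$, and their targets are slightly higher than that of the majority. The majority's partition must then have a total surplus of order $n$. We place it in only $s$ bundles, too few to serve the minorities. The weights have to dominate both this surplus, of order $n/s$ per bundle, and the disputed goods, whose total cost is of order $s$. This is why we take $s$ close to $\sqrt n$.

\begin{theorem}\label{thm:lower}
There is a constant $\gamma>0$ such that for every sufficiently large $n$, some instance with $n$ agents, cost utilities, three distinct approval sets and $O(n)$ goods has the following property. All shares are positive, and every allocation has an agent $i$ with
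\[
v_i(B_i)\le\Big(1-\frac{\gamma}{\sqrt n\,\log n}\Big)\MMS_i .
\]
\end{theorem}

\begin{proof}
Let $s$ be the power of two with $\sqrt n\le s<2\sqrt n$, and let $n'=2\lfloor n/2\rfloor$. For large $n$ we can choose three levels that have $s$, $4s$ and $16s$ bundles respectively. Table~\ref{tab:offsets} defines the numbers $b_\ell^r$, which we call \emph{offsets}. In each row $\sum_\ell2q_\ell b^r_\ell=7n'-104s$, and for large $n$ we have $0\le 7n'/s-32\le7s$. Apply Lemma~\ref{lem:costs} with $b_*=7$, $\beta=7s$ and $D=104s+1$. This gives costs on $U$ with $T=O(\sqrt n\log n)$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c}
&\ level with $s$ bundles\ &\ level with $4s$ bundles\ &\ level with $16s$ bundles\ &\ other levels\\\hline
colour 1\ &$7$&$-19$&$7$&$7$\\
colour 2\ &$31$&$7$&$-1$&$7$\\
colour 3\ &$7n'/s-32$&$-18$&$0$&$0$
\end{tabular}
\medskip
\caption{The cost of a standard bundle, minus $T$.}\label{tab:offsets}
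\end{table}

Add a set $X$ of $4s$ goods of cost $18$ and a set $Y$ of $16s$ goods of cost $2$, so that $c(X\cup Y)=104s$. The agents, and a \emph{target} for each of them, are as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
type\ &\ number of agents\ &\ approval set\ &\ target\\\hline
1&$4s-1$&$U\cup X\cup Y$&$T+7$\\
2&$8s$&$U\cup Y$&$T+1$\\
3&$n-12s+1$&$U\cup X$&$T$
\end{tabular}
\end{center}
Every share is at least the corresponding target. For type 1, take a partition of colour 1 and add one good of $X$ and four of $Y$ to each bundle of offset $-19$. For type 2, take colour 2 and add one good of $Y$ to each bundle of offset $-1$. For type 3, take colour 3 and add one good of $X$ to each bundle of offset $-18$.

Suppose that an allocation gives every agent strictly more than her target minus one. Then $c(B_i\cap U)>T-1-104s=T-D$ for all $i$. By Lemmas~\ref{lem:costs} and~\ref{lem:rigid}, the sets $B_i\cap U$ form a partition of one colour. Any agent whose offset is an integer must reach her full target, since the goods of $X\cup Y$ have integer costs.

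To count goods, we let each agent \emph{pay} $5$ for every approved good of $X$ that she receives, and $1$ for every approved good of $Y$. The total payment is at most $5\cdot4s+16s=36s$.

\smallskip
\textit{Case 1: the colour is 1.} Consider the $4s$ agents with offset $-19$. Such an agent of type 1 needs a further value of $26$. She needs two goods of $X$, or one of $X$ and four of $Y$, or thirteen of $Y$, so she pays at least $9$. One of type 2 needs ten goods of $Y$, and one of type 3 needs two goods of $X$. Either pays at least $10$. There are only $4s-1$ agents of type 1, so the total payment exceeds $36s$, a contradiction.

\smallskip
\textit{Case 2: the colour is 2.} Of the $16s$ agents with offset $-1$, at least $16s-(12s-1)=4s+1$ have type 3. Each of them needs a good of $X$, but $|X|=4s$.

\smallskip
\textit{Case 3: the colour is 3.} With offset $0$, agents of types 1, 2 and 3 need further values $7$, $1$ and $0$. They pay at least $4$, $1$ and $0$. With offset $-18$ they need $25$, $19$ and $18$, and pay at least $9$, $10$ and $5$. For every type, the second bound exceeds the first by at least $5$. Exactly $4s$ agents have offset $-18$, and at most $s+1$ agents have neither of these offsets. So the total payment is at least
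\[
4(4s-1)+8s+5\cdot4s-4(s+1)=40s-8>36s,
\]
again a contradiction.

\smallskip
Hence in every allocation some agent receives at most her target minus one. This is at most a $1-1/(T+7)$ fraction of her share, and $T=O(\sqrt n\log n)$.\qed
\end{proof}

\begin{remark}
If the goods are placed on a line in the order $X,U,Y$, all three approval sets are intervals. Their complements are also pairwise disjoint. So neither interval approvals nor laminar \emph{dis}approvals guarantee an MMS allocation.
\end{remark}

\subsection{Two Additive Valuations}\label{sec:additive}

If agents may disagree about the perturbation itself, the goods $X$ and $Y$ are unnecessary, and the loss can be much larger.

\begin{proposition}\label{prop:additive}
For every sufficiently large $n$, there is an instance with $n$ agents, two distinct additive valuations and positive shares in which every allocation gives some agent at most a $1-\Omega(1/\log n)$ fraction of her share.
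\end{proposition}

\begin{proof}
The goods are $U$. Choose a level with $q$ bundles, where $n/16<q\le n/8$, and let $n'=2\lfloor n/2\rfloor$. For $j\in\{1,2\}$, let $c_j$ be given by Lemma~\ref{lem:costs} with $\beta=16$, $D=1$, $b_*=0$ and the following offsets. In colour $j$ all offsets are zero. In the other two colours they are $n'/q-1$ on the chosen level and $-1$ elsewhere. All totals are zero, and both applications have the same $T=O(\log n)$. Let $\lfloor n/2\rfloor$ agents have valuation $c_1$ and the rest $c_2$. Every share is at least $T$.

If everyone received more than $T-1$, every bundle would have weight at least $W$, so the allocation would be a partition of some colour $r$. Choose $j\in\{1,2\}$ with $j\ne r$. At most $q+1<\lfloor n/2\rfloor$ of its bundles are worth more than $T-1$ under $c_j$, a contradiction.\qed
\end{proof}

\section{Maximin Share Guarantees for Few Approval Sets}\label{sec:upper}

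We now show that Theorem~\ref{thm:lower} needs all three approval sets, and that no fixed number of approval sets allows a better exponent.

\subsection{MMS Allocations for Two Approval Sets}

\begin{proposition}\label{prop:two}
Under cost utilities with at most two distinct approval sets, an MMS allocation exists.
\end{proposition}

\begin{proof}
The case of one type is immediate. Otherwise let type $a\in\{1,2\}$ have $n_a\ge1$ agents, and let $C$ be the set of goods approved by both types. Partition the approval set of type $a$ into sets $P^a_1,\dots,P^a_n$ that meet its share, indexed so that $x^a_k=c(P^a_k\cap C)$ is nondecreasing in $k$. By symmetry, assume $x^1_{n_1}\ge x^2_{n_2}$.

Give $P^1_1,\dots,P^1_{n_1}$ to the agents of type 1. Give $(P^1_{n_1+k}\cap C)\cup(P^2_k\setminus C)$ to the $k$-th agent of type 2. All these sets are disjoint. The last one costs at least $c(P^2_k)$, because $x^1_{n_1+k}\ge x^1_{n_1}\ge x^2_{n_2}\ge x^2_k$.\qed
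\end{proof}

\subsection{Approximate MMS Allocations for $t$ Approval Sets}

We will try to serve everyone from the partition of a single type. If this fails, many agents must disapprove a valuable set of goods that this type approves. That leaves slack in a fractional allocation, and our next lemma shows that polylogarithmic slack is enough to round it.

The lemma is a weighted and approximate relative of the $n+O(\log^2n)$ result mentioned in the introduction. Its proof combines the rounding method of Beck and Fiala~\cite{BF81}, grouping and prefix-counting ideas from bin packing~\cite{KK82,EPR13}, and the picking argument of Bouveret and Lema\^itre~\cite{BL16}. Let $R$ be the least power of two with $R\ge4n^2$, and put
\[
\lambda=1+\log R=O(\log n),\qquad h=108\lambda^4 .
\]

\begin{lemma}\label{lem:round}
Let $u_1,\dots,u_n$ be additive valuations with $0\le u_i(g)\le1$ and $n\le u_i(M)\le2n$. Let $(M_1,M_2)$ be a partition of $M$. Suppose each agent $i$ has a random bundle that is always worth at least $1$ to her, and that contains each good of $M_p$ with probability at most $\pi_i^p\ge 0$. If
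\[
\pi^p:=\sum_{i\in N}\pi_i^p\le1-h/n\qquad\text{for }p=1,2,
\]
then some allocation has $u_i(B_i)\ge1-1/n$ for all $i$.
\end{lemma}

\begin{proof}
Each agent ranks the goods of each $M_p$ from most to least valuable, breaking ties arbitrarily. Fix an agent $i$, a bundle $S$ and a part $p$. List in increasing order the ranks that $i$ gives to the goods of $S\cap M_p$, keeping only ranks at most $R$. For $0\le k<\lambda$, \emph{segment $k$} consists of the entries in positions $2^k,\dots,2^{k+1}-1$ of this list, as far as they exist. The goods of $M_p$ with rank above $R$ form the agent's \emph{tail}. Let $\sigma^p(i,S)$ be the fraction of her value for the tail that lies in $S$, or zero if the tail has no value.

\smallskip
\emph{Choosing bundles.} Let $x_{i,S}$ be the probability that agent $i$ draws $S$. The two \emph{tail forms} $\sum_{i,S}\sigma^p(i,S)x_{i,S}$ have values at most $\pi^p$. For each $p$, each $k$ and each dyadic interval $I\subseteq\{1,\dots,R\}$, define the \emph{segment form}
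\[
\sum_{i,S}2^{-k}\,\big|I\cap\text{segment $k$ of }(i,S,p)\big|\;x_{i,S}.
\]
A rank lies in $\lambda$ dyadic intervals. So the coefficients of any one variable in all segment forms sum to at most $2\lambda^2$.

Suppose that $f>8$ variables lie strictly between $0$ and $1$. We change only these variables, and preserve the following quantities:
\begin{itemize}
\item the sum $\sum_Sx_{i,S}=1$ for each of the at most $f/2$ agents who have a fractional variable;
\item the two tail forms;
\item every segment form whose coefficients on fractional variables sum to more than $8\lambda^2$, of which there are at most $f/4$.
\end{itemize}
These are fewer than $f$ linear conditions, so we can move until another variable reaches $0$ or $1$. Repeat until $f\le8$. Once a segment form ceases to be preserved, it can increase by at most $8\lambda^2$ in total.

At most four agents still have fractional variables. We \emph{set them aside} and make their variables zero, which increases no form. Every other agent now has a bundle $S_i$. Any prefix $\{1,\dots,j\}$ with $j\le R$ is a disjoint union of at most $\lambda$ dyadic intervals. So, in each part, the total number of ranks at most $j$ in the $k$-th segments of the chosen bundles exceeds its original expectation by at most $2^k\cdot8\lambda^3$.

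\smallskip
\emph{Removing the excess.} For each $p$ and $k$, consider all agents with a chosen bundle whose list for $M_p$ has a $2^k$-th entry. Set aside the $16\lambda^3$ of them for whom this entry is smallest, or all of them if there are fewer. These groups may overlap. In total, at most $32\lambda^4+4\le h/3$ agents have been set aside. Call the others \emph{retained}.

Let $H_i^p(j)$ be the number of entries at most $j$ in agent $i$'s list for $M_p$. We claim that
\begin{equation}\label{eq:head}
\sum_{i\text{ retained}}H_i^p(j)\le\pi^pj\qquad\text{for }1\le j\le R.
\end{equation}
Assume the left side is positive. Let $k$ be largest such that some retained agent has $H^p_i(j)\ge2^k$. Every rank counted on the left then lies in segments $0,\dots,k$. Moreover, $16\lambda^3$ agents who were set aside each have at least $2^k$ ranks at most $j$ in these segments. The original expected number of ranks at most $j$, over all agents and segments, is at most $\pi^pj$. Hence
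\[
\sum_{i\text{ retained}}H_i^p(j)+16\lambda^32^k\le\pi^pj+8\lambda^3(1+2+\dots+2^k),
\]
which proves~\eqref{eq:head}.

\smallskip
\emph{Picking goods.} For $0\le j\le|M_p|$, define
\[
F_i^p(j)=\begin{cases}
H_i^p(\min\{j,R\})+\sigma^p(i,S_i)\max\{j-R,0\}&\text{if $i$ is retained},\\
3j/n&\text{otherwise}.
\end{cases}
\]
By~\eqref{eq:head} and the bound on the tail forms, $\sum_iF_i^p(j)\le\pi^pj+hj/n\le j$.

Allocate $M_p$ in stages $j=1,\dots,|M_p|$. In stage $j$, each agent $i$ in turn takes her $\lfloor F_i^p(j)\rfloor-\lfloor F_i^p(j-1)\rfloor$ most valuable remaining goods. At most $j$ goods are taken by the end of stage $j$. So each good she takes in that stage is worth at least $a_j$ to her, where $a_j$ is her $j$-th largest value in $M_p$, and $a_j=0$ for $j>|M_p|$. Her value from $M_p$ is therefore at least
\[
\sum_j\lfloor F_i^p(j)\rfloor\,(a_j-a_{j+1}).
\]

For a retained agent, this sum without the floors equals $u_i(S_i\cap M_p)$. The floors matter only for $j>R$, so they cost at most $a_{R+1}\le2n/R\le1/(2n)$. Over both parts she receives at least $1-1/n$. For any other agent, the sum without the floors is $3u_i(M_p)/n$, and the floors cost at most $a_1\le1$. Over both parts she receives at least $3-2=1$.\qed
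\end{proof}

With this lemma in hand, we can match the exponent of Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:upper}
Every instance with $n$ agents, cost utilities and at most $t$ distinct approval sets has a $(1-\varepsilon)$-MMS allocation, where
\[
\varepsilon=\frac{60\,t\lambda^2}{\sqrt n}=O\Big(\frac{t\log^2n}{\sqrt n}\Big).
\]
\end{theorem}

\begin{proof}
We may assume that $\varepsilon<1$. We may also assume that all shares are positive. Indeed, there is nothing to prove if all are zero, and otherwise we can move each agent with share zero to a type with positive share.

Let type $a$ have $n_a$ agents and share $\mu_a$. Fix $n$ disjoint sets $P^a_1,\dots,P^a_n$ of goods approved by this type, each inclusion-minimal subject to costing at least $\mu_a$. Let $G_a$ be their union, and define
\[
u_a(g)=\begin{cases}\min\{1,c(g)/\mu_a\}&\text{if }g\in G_a,\\0&\text{otherwise}.\end{cases}
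\]
Minimality gives $1\le u_a(P_k^a)\le2$, and so $n\le u_a(M)\le2n$. Say that type $a$ \emph{accepts} a set $S$ if $u_a(S)\ge1-\varepsilon$. It suffices to give every agent a set she accepts. We use the common costs through the following implication:
\begin{equation}\label{eq:common}
\mu_a\le\mu_b\ \text{ and }\ S\subseteq G_a\quad\Longrightarrow\quad u_b(S)\le u_a(S).
\end{equation}

Call a type, and each of its agents, \emph{rare} if it has fewer than $\varepsilon n/(2t)$ agents, and \emph{frequent} otherwise. Fewer than $\varepsilon n/2$ agents are rare, so the number $n_F$ of frequent agents exceeds $n/2$. From now on, $a$ denotes a frequent type with the largest share. We call $P^a_1,\dots,P^a_n$ \emph{parcels}.

We first serve the rare agents in nondecreasing order of share. Initially all parcels are closed. If the current agent accepts a closed parcel, we open one such parcel. She then takes an inclusion-minimal acceptable set of unallocated goods lying outside the closed parcels.

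This is possible even if she accepts no closed parcel. In that case, the closed parcels are worth at most $(1-\varepsilon)n$ to her. Each set taken earlier is worth less than $2$ to its recipient and contains only goods of positive value to that recipient. By~\eqref{eq:common}, it is worth less than $2$ to the current agent too. The available goods are thus worth at least $\varepsilon n-2(\varepsilon n/2-1)=2$ to her.

Each rare agent opens at most one parcel, so we can select $n_F$ parcels that are still closed. There are two cases.

\smallskip
\textit{Case 1: the frequent agents can be matched to selected parcels that they accept.} This completes the required allocation.

\smallskip
\textit{Case 2: there is no such matching.} By Hall's theorem, some set $J$ of frequent agents accepts fewer than $|J|$ selected parcels in total. We may take $J$ to be a union of types. It does not include type $a$, which accepts every parcel. Let $K$ be the set of selected parcels that no member of $J$ accepts. Then $|K|>n_F-|J|\ge n_a$. Both $|J|$ and $|K|$ are therefore at least $\varepsilon n/(2t)$, and one of them is at least $n/4$. The most numerous type $b$ in $J$ satisfies
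\[
n_b|K|\ge\frac{|J||K|}{t}\ge\frac{\varepsilon n^2}{8t^2}.
\]

Put $E=G_a\setminus G_b$. Since $\mu_b\le\mu_a$, implication~\eqref{eq:common} shows that each $P\in K$ has $u_a(P\cap G_b)\le u_b(P)<1-\varepsilon$. Hence $u_a(P\cap E)>\varepsilon$, and
\[
n_b\,u_a(E)\ge\frac{\varepsilon^2n^2}{8t^2}=450\lambda^4n\ge4hn.
\]
In particular $u_a(E)\ge2$. By repeatedly removing minimal sets of $u_a$-value at least $1$, we find $k=\lfloor u_a(E)/2\rfloor\ge u_a(E)/4$ disjoint subsets of $E$ that are each worth at least $1$ to type $a$. Thus $h/k\le n_b/n$. We also have $n_a\ge\varepsilon^2n/(2t)\ge h$.

Discard the partial allocation made above. Let $h$ agents of type $a$ each draw one of these $k$ subsets uniformly at random. Let every other agent draw uniformly from the $n$ sets fixed for her type. Take $M_1=E$ and $M_2=M\setminus E$. Agents of type $b$ never draw a good of $M_1$, and the $h$ chosen agents never draw a good of $M_2$. So we can take
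\[
\pi^1=\frac{n-h-n_b}{n}+\frac hk\le1-\frac hn,\qquad\pi^2=1-\frac hn.
\]
Lemma~\ref{lem:round} now gives every agent a value of at least $1-1/n\ge1-\varepsilon$.\qed
\end{proof}

\begin{remark}
The allocations of Proposition~\ref{prop:two} and Theorem~\ref{thm:upper} can be chosen Pareto efficient, because a Pareto improvement preserves every lower bound on utilities.
\end{remark}

\section{Conclusion}\label{sec:concl}

Under cost utilities with $t$ approval sets, the worst-case loss is zero for $t\le2$. For $t\ge3$ and large $n$, it lies between $\Omega(1/(\sqrt n\log n))$ and $O(t\log^2n/\sqrt n)$. For fixed $t\ge3$, common costs therefore do not secure exact maximin fairness, but they do reduce the worst-case loss from at least inverse logarithmic to inverse polynomial.

Our upper bound says nothing once $t$ reaches order $\sqrt n/\log^2n$. The main remaining question is whether cost utilities with arbitrarily many approval sets still have loss $n^{-1/2+o(1)}$. We have also not determined the exact power of the logarithm for fixed $t$, and we have made no attempt to optimise constants.

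\end{document}
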